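\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bl}{\bm{\lambda}}

\title{The Price of a Single Strength Vector:\\ Tight Worst-Case KL Bounds for the Network Choice Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network choice model, $n$ node strengths determine all transition probabilities, and node traffic is a sufficient statistic.
We ask how accurately the transitions can be learned from a walk of $T$ steps generated by this model, in traffic-weighted KL-divergence and in the worst case over graphs and strengths.
For methods that report a vector of strengths, we determine the optimal error up to constant factors, provided that $n$ and $T/n$ exceed an absolute constant.
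It is bounded away from zero for $T \le n^2$, and it is of order $(n^2/T)\log(1+T/n^2)$ for $T \ge n^2$.
In the latter range the ChoiceRank estimate attains it, so no other prior or point estimate improves on its worst case by more than a constant factor.
In contrast, a mixture of two choice models fitted to the same traffic has error $O(n\log^2 T/T)$.
The quadratic cost requires exponentially spread strengths, and we also give tight bounds for strengths within a factor $e^B$ of each other, when $B \ge \log T$ and $T \ge n\min\{n,B\}$.
\end{abstract}

\section{Introduction}

Suppose that the operator of a website with $n$ pages wants to predict which links visitors will follow, and has recorded only the number of arrivals at and departures from each page.
\citet{maystre2017} propose to give every page a \emph{strength}, and to let visitors follow a link with probability proportional to the strength of its target.
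They show that page-level counts are sufficient for the strengths, and their ChoiceRank algorithm computes the posterior mode under a Gamma prior.
Since the model has $n$ parameters instead of $n^2$, the operator might hope that about $n$ clicks are enough to fit it.

We show that, in the worst case, about $n$ clicks carry the necessary information but no estimate of the strengths can express it.
The reason is that a predictor must hedge.
If a page could be either very strong or very weak, a good predictor gives it a fair chance of winning against strong pages and a fair chance of losing against weak ones.
No single value of its strength does both.
We measure the error by the KL-divergence, weighted by traffic, and we assume that the model holds exactly.
Our results are as follows.

\begin{enumerate}
\item We determine the minimax error of methods that report strengths, up to constant factors, for all sufficiently large $n$ and $T/n$, where $T$ is the number of transitions.
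A small worst-case error $\varepsilon$ takes $\Theta(n^2\varepsilon^{-1}\log(1/\varepsilon))$ transitions, even if the whole trajectory is observed.
The hard instances have exponentially spread strengths, and we quantify how the cost depends on the spread.

\item We prove that for $T \ge n^2$, ChoiceRank with any fixed prior shape $\alpha>1$ attains this error, up to a factor that depends only on $\alpha$.
The guarantee needs no assumption on connectivity, mixing time or strengths.

\item We show that the error drops by a factor $n$, up to logarithms, if the prediction need not come from one strength vector.
It is enough to weaken the prior of ChoiceRank and to mix its output with the uniform choice.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} defines the model and the error, and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:limits} states the minimax bounds and describes the hard network.
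Section~\ref{sec:inference} analyzes ChoiceRank and the estimators that outperform it.
All proofs are in the appendices.

\section{Network Choice Model and Error Measure}
\label{sec:model}

Let $G=(V,E)$ be a directed graph on $n\ge2$ nodes in which every out-neighborhood $N_i^+$ is nonempty.
Following \citet{luce1959}, a vector $\bl\in\mathbf{R}^n_{>0}$ defines the transition probabilities
\[
p_{ij}(\bl)=\frac{\lambda_j}{\sum_{k\in N_i^+}\lambda_k},\qquad j\in N_i^+.
\]
The \emph{spread} of $\bl$ is $\log(\max_i\lambda_i/\min_i\lambda_i)$.
A user starts at a known node $X_0$ and walks through $X_1,\dots,X_T$ according to $p=p(\bl)$.
Let $c_{ij}$ count the transitions along $(i,j)$.
The \emph{traffic} consists of the departures $c_i^+=\sum_j c_{ij}$ and the arrivals $c_j^-=\sum_i c_{ij}$.
It determines the log-likelihood
\begin{equation}
\label{eq:loglik}
\ell(\bl)=\sum_{(i,j)\in E}c_{ij}\log p_{ij}(\bl)
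=\sum_i\Big[c_i^-\log\lambda_i-c_i^+\log\sum_{k\in N_i^+}\lambda_k\Big].
\end{equation}
For a shape $\alpha>1$ and a rate $\beta>0$, the \emph{ChoiceRank estimate} is the maximizer of
\begin{equation}
\label{eq:map}
\ell(\bl)+\sum_i\big[(\alpha-1)\log\lambda_i-\beta\lambda_i\big].
\end{equation}
It exists and is unique, and the ChoiceRank iteration converges to it \citep[Theorems 2 and 3]{maystre2017}.
Changing $\beta$ only multiplies it by a scalar.

The error of a transition matrix $q$ on $G$ is
\begin{equation}
\label{eq:error}
D(q)=\frac1T\sum_i c_i^+\,\KL(p_i\,\|\,q_i)
=\frac1T\sum_{(i,j)\in E}c_i^+p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\end{equation}
This is the weighted KL-divergence by which Maystre and Grossglauser evaluate ChoiceRank, with the true probabilities in place of empirical frequencies.

\begin{definition}[Strength estimator]
A \emph{strength estimator} is a possibly randomized rule that maps the graph and the entire trajectory to a vector $\hat{\bl}\in\mathbf{R}^n_{>0}$.
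For $B\in(0,\infty]$, its best worst-case error is
\[
R_B(n,T)=\max_{G,X_0}\ \inf_{\hat{\bl}}\ \sup_{\bl\text{ of spread at most }B}\ \E\,D\big(p(\hat{\bl})\big),
\]
where $G$ ranges over graphs on $n$ nodes.
\end{definition}

All the estimators that we construct use only the traffic.
Logarithms are natural, $x_+=\max\{x,0\}$, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

\section{Related Work}
\label{sec:related}

The model originates in the steady-state inversion problem of \citet{kumar2015}.
\citet{maystre2017} give it a finite-data formulation and adopt the Gamma prior of \citet{caron2012}.
They prove that the estimate is always well defined, and they assess its accuracy experimentally.
We supply a finite-sample guarantee for it and determine how far this guarantee can be improved.
We do not study the number of iterations needed to compute it; for this question see \citet{vojnovic2019} and \citet{qu2023}.

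\paragraph{Estimation in Luce's model.}
Bounds on the error of the estimated parameters are given by \citet{hajek2014}, \citet{shah2016}, \citet{seshadri2020} and \citet{han2026}, and by \citet{chang2024} for a Poisson model of network marginals.
These bounds involve the spread of the parameters and the connectivity of a comparison graph, and they deteriorate as the spread grows.
\citet{chierichetti2026} allow arbitrary strengths, but choose their own queries and measure the error in total variation.
The obstruction that we find is specific to the KL-divergence.

\paragraph{Proper and improper prediction.}
The advantage of predicting with a distribution outside the model goes back to \citet{aitchison1975}.
For a fixed regular model that contains the truth, it is a second-order effect \citep{komaki1996}.
The closest precedent for our work concerns logistic regression.
\citet{hazan2014} show that learners that report a parameter vector cannot achieve a rate $1/T$ with a constant polynomial in the norm of the parameter, whereas other learners can \citep{kakade2004,foster2018,mourtada2022}.
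That lower bound uses data that do not follow the logistic model.
When the model is correct and the design is regular, maximum likelihood has the classical rate \citep{chardon2024}.
Our separation holds for a correct model and is polynomial in the dimension.
To our knowledge, neither such a separation nor the minimax KL error of strength estimators was known for Luce's model.

\paragraph{Techniques.}
Our upper bounds use truncated likelihood ratios \citep{wong1995} and a comparison of the KL and Hellinger distances of the kind found in \citet{birge1998}.
Lemma~\ref{lem:compress} is related to diameter bounds for approximate matrix scaling \citep{allenzhu2017}.
Theorem~\ref{thm:beyond}(a) applies the standard conversion of a universal code into an estimator \citep{yang1999}, which \citet{han2021} developed for Markov chains.

\section{Statistical Limits of Strength Estimators}
\label{sec:limits}

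We first give the minimax error for unrestricted strengths.
We then describe the network behind the lower bound and examine the role of the spread.

\subsection{Quadratically Many Transitions Are Necessary}

For $\tau>0$, let
\[
\Psi(\tau)=\log\Big(1+\frac1\tau\Big)+\frac{\log(1+\tau)}{\tau}.
\]

\begin{theorem}
\label{thm:main}
There is an absolute constant $n_0$ such that, for $n\ge n_0$ and $T\ge n_0n$,
\[
R_\infty(n,T)\asymp\Psi(T/n^2).
\]
Moreover, there are a graph and a starting node such that every strength estimator has, for some $\bl$, error $\gtrsim\Psi(T/n^2)$ with probability at least $9/10$.
\end{theorem}

For $T\ge n^2$, the error is of order $(n^2/T)\log(1+T/n^2)$.
It therefore reaches a small value $\varepsilon$ at $T\asymp n^2\varepsilon^{-1}\log(1/\varepsilon)$.
For $n_0n\le T\le n^{2-\delta}$ with $\delta>0$ fixed, it is of order $\log n$.
The uniform choice, which ignores the data, always has error at most $\log n$.
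In that range, no strength estimator improves on its worst case by more than a factor depending on $\delta$.

\subsection{A Hard Network}

Take items $x_0,\dots,x_m$ of geometrically increasing strength, with $m\asymp n$, and let users often choose between consecutive items.
We call this structure a \emph{ladder}.
Add about $n$ further items, each as strong as either $x_0$ or $x_m$.
Each of them is offered about once against $x_m$ and about once against $x_0$.

A constant fraction of the further items lose to $x_m$ and beat $x_0$, which says nothing about the end to which they belong.
The estimator now has two options.
If it flattens the ladder, it pays on all the ladder's traffic.
If it keeps the ends far apart, then each such item is far from at least one end, and with probability $1/2$ that is the end to which it belongs.
A fair coin is then predicted with odds $e^{\Omega(n)}$, at a cost $\Omega(n)$.
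Hence $T\cdot D\gtrsim\min\{T,n^2\}$.
Tuning the slope of the ladder gives the logarithm for $T\ge n^2$, and nested choice sets give the logarithm for $T\le n^2$.

\subsection{Dependence on the Spread}

\begin{theorem}
\label{thm:spread}
Let $n\ge n_0$, $T\ge n_0n$ and $\log T\le B\le\infty$.
If $T\ge n\min\{n,B\}$, then
\[
R_B(n,T)\asymp\frac nT\,\min\Big\{B,\ n\log\Big(1+\frac T{n^2}\Big)\Big\}.
\]
The lower bound holds on a graph in which every node but one has out-degree at most two.
\end{theorem}

Thus the error grows linearly with the spread until it saturates.
For strengths within a factor polynomial in $T$, the penalty is only logarithmic.

The upper bounds in both theorems are attained by maximizing the likelihood over vectors of bounded spread.
The main step writes the large values of a log-likelihood ratio as an integral of indicators of sets $A\times S\subseteq V\times V$.
There are only $4^n$ such sets, so each unit of spread costs $O(n/T)$, with no additional logarithm.

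\paragraph{Remark.}
The hard instances depend on $T$, so the theorems do not conflict with the classical asymptotics at a fixed $\bl$.
The lower-bound proofs also apply if the weights $c_i^+$ in~\eqref{eq:error} are replaced by their expectations, which gives the excess log-loss on a fresh walk.

\section{Inference from Node Traffic}
\label{sec:inference}

\subsection{ChoiceRank Is an Optimal Strength Estimator}

\begin{theorem}
\label{thm:choicerank}
For every $\alpha>1$ there is a constant $C_\alpha$ such that, for every graph, every $\bl$ and every $T\ge n^2$, the ChoiceRank estimate satisfies
\[
\E\,D\big(p(\hat{\bl})\big)\le C_\alpha\,\frac{n^2}{T}\log\Big(1+\frac T{n^2}\Big).
\]
\end{theorem}

This matches Theorem~\ref{thm:main}, including the logarithm, and it covers the value $\alpha=2$ used in the experiments of \citet{maystre2017}.
The proof shows that, whatever the data, the Gamma prior keeps the spread of the estimate within a constant factor of $n\log(1+T/n^2)$ or below it.
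This is the scale at which the two options in the hard network balance.

\subsection{Two Choice Models Are Enough}

\begin{theorem}
\label{thm:beyond}
For every graph and every $T\ge n$, the following hold uniformly in $\bl$.
\begin{enumerate}
\item[(a)] There is an estimator $\hat q$ of the transition matrix, computed from the traffic, with
$\E\,D(\hat q)\le\frac nT\big(2+\log(1+T/n)\big)$.
\item[(b)] Let $\hat{\bl}$ be the ChoiceRank estimate with $\alpha=1+1/n$, and let
\[
\bar q_{ij}=\Big(1-\frac1T\Big)p_{ij}(\hat{\bl})+\frac1{T\,|N_i^+|},\qquad j\in N_i^+.
\]
Then $\E\,D(\bar q)\lesssim n\log^2T/T$.
\end{enumerate}
\end{theorem}

The estimator in (a) averages over all walks with the observed traffic, and we do not claim that it can be computed efficiently.
Each row of the estimator in (b) mixes two Luce models, the second with equal strengths.
For example, at $T=n^{3/2}$ its error is $O(n^{-1/2}\log^2n)$, whereas every strength estimator has worst-case error $\Omega(\log n)$.

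\section{Conclusion}

Once $T\ge n^2$, the worst-case KL error of ChoiceRank can be improved by at most a constant factor as long as the output is a vector of strengths.
If the output may be a mixture of two choice models, it can be improved by a factor $n$, up to logarithms, from the same traffic.
Two questions remain.
We have not shown that ChoiceRank adapts to the smaller error of Theorem~\ref{thm:spread} when the spread is moderate, and we have not determined whether the logarithms in Theorem~\ref{thm:beyond} are necessary.

\appendix

\section{Lower Bounds}
\label{app:lower}

In this appendix, $n$ and $T/n$ exceed a sufficiently large absolute constant.
We write $\tau=T/n^2$, and $\hat\theta=\log\hat{\bl}$ for the output of an arbitrary strength estimator.
The \emph{loss} at node $i$ is $c_i^+\KL(p_i\|p_i(\hat{\bl}))$.
The losses are nonnegative and sum to $TD$.

\subsection{The Construction}

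Let $k=\lfloor(n-2)/5\rfloor\ge n/6$ and $N=\lfloor(T+1)/3\rfloor\ge\max\{T/4,4k\}$, and fix $1\le m\le k$.
The graph consists of
\begin{itemize}
\item a hub, at which the walk starts;
\item \emph{sources} $s_1,\dots,s_m$ and $u_v,u'_v$ for $v=1,\dots,k$, which are the out-neighbors of the hub;
\item \emph{targets} $x_0,\dots,x_m$ and $z_1,\dots,z_k$, whose only out-neighbor is the hub.
\end{itemize}
These are at most $5k+2$ nodes.
Any remaining nodes point to the hub and are never visited.
We set
\[
N^+_{u_v}=\{z_v,x_m\},\qquad N^+_{u'_v}=\{z_v,x_0\}.
\]
The sets $N^+_{s_l}\subseteq\{x_0,\dots,x_m\}$ and the increasing strengths of $x_0,\dots,x_m$ are specified later.

The walk departs from a source exactly $N$ times, and these sources are i.i.d.
We choose the strengths of the sources so that the hub selects each $u_v$ and each $u'_v$ with probability $1/N$.
This leaves probability at least $1/2$ for $s_1,\dots,s_m$.
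Finally, we draw $\bl$ at random: independently for each $v$, the strength of $z_v$ equals that of $x_0$ or that of $x_m$, with probability $1/2$ each.
If an event has probability at least $9/10$ under this prior, then it does so for some fixed $\bl$.

Let $\hat\Delta=|\hat\theta(x_m)-\hat\theta(x_0)|$.

\begin{lemma}
\label{lem:probe}
With probability $1-O(1/n)$, the total loss at the nodes $u_v,u'_v$ is at least $\frac k{200}\log\cosh(\hat\Delta/4)$.
If $\hat\Delta\ge1$, this quantity is $\gtrsim n\hat\Delta$.
\end{lemma}

\begin{proof}
Call $v$ \emph{ambiguous} if $c^+_{u_v}=c^+_{u'_v}=1$, the walk moves from $u_v$ to $x_m$, and it moves from $u'_v$ to $z_v$.
Under either value of the strength of $z_v$, these two choices have the same probability
\[
\rho=\frac12\cdot\frac{\lambda_{x_m}}{\lambda_{x_0}+\lambda_{x_m}}\ge\frac14.
\]
A given index is ambiguous with probability
\[
\rho\,\frac{N(N-1)}{N^2}\Big(1-\frac2N\Big)^{N-2}=\rho e^{-2}+O(1/N),
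\]
and two given indices are both ambiguous with probability
\[
\rho^2\,\frac{N(N-1)(N-2)(N-3)}{N^4}\Big(1-\frac4N\Big)^{N-4}=\rho^2e^{-4}+O(1/N).
\]
The number of ambiguous indices thus has mean at least $k/40$ and variance $O(k)$.
It is at least $k/50$ with probability $1-O(1/n)$.

Condition on the trajectory and on the randomness of the estimator, which fixes $\hat\theta$.
The likelihood factorizes over $v$, and the factor of an ambiguous $v$ does not depend on the strength of $z_v$.
Hence the strengths of the ambiguous items are still independent and uniform on their two values.
For each such $v$, fix an end $x\in\{x_0,x_m\}$ with $|\hat\theta(z_v)-\hat\theta(x)|\ge\hat\Delta/2$.
By Chebyshev's inequality, with probability $1-O(1/n)$ there are at least $k/200$ ambiguous $v$ for which $z_v$ has the same true strength as that end.

For each of these, the source that offers $\{z_v,x\}$ has one departure and true probabilities $(1/2,1/2)$.
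The KL-divergence from a fair coin to a coin with log-odds $t$ is $\log\cosh(t/2)$, which proves the first claim.
The second follows from convexity, as $\log\cosh(\hat\Delta/4)\ge\hat\Delta\log\cosh(1/4)$ for $\hat\Delta\ge1$.
\end{proof}

\subsection{A Ladder of Pairs}

\begin{proposition}
\label{prop:pairs}
Let $\log T\le B\le\infty$ and $L=\min\{B,n\log(1+\tau)\}$.
There is an instance of the construction, with spread at most $B$ and with out-degree at most two outside the hub, on which every strength estimator has $TD\gtrsim nL$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
We have $2\le L\le T/n$.
Set
\[
m=\min\{k,\lfloor L/2\rfloor\},\qquad\gamma=\max\{1,L/(2n)\},
\]
so that $L/12\le m\gamma\le L/2$.
Let $N^+_{s_l}=\{x_{l-1},x_l\}$ and $\lambda_{x_l}=e^{2\gamma l}$, and let the hub select $s_1,\dots,s_m$ with equal probabilities.
The strengths of the targets have spread $2m\gamma\le B$, and those of the sources have spread at most $\log N\le B$.
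Sources, targets and the hub never compete with one another, so the groups can be rescaled to give overall spread at most $B$.

The expected number of departures from $s_l$ is at least $N/(2m)\ge n/4$.
By a Chernoff bound, all $s_l$ have at least $N/(4m)$ departures, except with probability $ne^{-n/32}$.
Assume this event and that of Lemma~\ref{lem:probe}.
If $\hat\Delta\ge m\gamma$, the lemma gives $TD\gtrsim nL$.

Otherwise, the average of the estimated log-odds $t_l=\hat\theta(x_l)-\hat\theta(x_{l-1})$ is less than $\gamma$.
Let $h(t)$ be the KL-divergence from a coin with log-odds $2\gamma$ to a coin with log-odds $t$.
This function is convex, and decreasing for $t\le2\gamma$.
Therefore $\sum_lh(t_l)\ge m\,h(\gamma)$.
By Taylor's formula at $2\gamma$, and since $\gamma\ge1$,
\[
h(\gamma)=\int_\gamma^{2\gamma}(s-\gamma)\frac{e^{s}}{(1+e^s)^2}\,ds
\ge\int_\gamma^{\gamma+1}(s-\gamma)\frac{e^{-\gamma-1}}4\,ds=\frac{e^{-\gamma}}{8e}.
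\]
The total loss at the nodes $s_l$ is thus $\gtrsim Te^{-\gamma}$.
Finally, $e^\gamma\le e\sqrt{1+\tau}$ and $\log(1+\tau)\le\tau/\sqrt{1+\tau}$, so
\[
Te^{-\gamma}\ge\frac{n^2\tau}{e\sqrt{1+\tau}}\ge\frac{n^2\log(1+\tau)}e\ge\frac{nL}e.\qedhere
\]
\end{proof}

\subsection{A Ladder of Nested Sets}

\begin{proposition}
\label{prop:nested}
Suppose that $\Lambda=\log(n^2/T)$ exceeds a sufficiently large absolute constant $\Lambda_0$.
There is an instance of the construction on which every strength estimator has $D\gtrsim\Lambda$ with probability at least $9/10$.
\end{proposition}

\begin{proof}
Let $m=k$, $N^+_{s_l}=\{x_0,\dots,x_l\}$ and $\lambda_{x_l}=2^l$.
The hub selects each of $s_1,\dots,s_{k-1}$ with probability $1/(4k)$, and $s_k$ with the remaining probability, which is at least $1/4$.
Each $s_l$ has fewer than $N/(8k)$ departures with probability at most $e^{-N/(32k)}$.
By Markov's inequality and a Chernoff bound, the following hold together with probability at least $9/10$: at most $k/4$ of the $s_l$ have fewer than $N/(8k)$ departures, $s_k$ has at least $N/8$ departures, and the event of Lemma~\ref{lem:probe} occurs.

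Let $r_l=-\log p_{s_lx_l}(\hat{\bl})$.
The true probability of this transition is at least $1/2$.
Merging the other alternatives shows that the KL-divergence at $s_l$ is at least $r_l/2-\log2$.
Put $t=\Lambda/4$ and $w=\Lambda T/n$.
Each of the following conditions implies $TD\gtrsim T\Lambda$:
\[
\text{(i) } r_k>t,\qquad
\text{(ii) } \hat\Delta>w,\qquad
\text{(iii) } r_l>t\text{ for more than $k/2$ indices $l$}.
\]

Suppose that all three fail.
For each of the at least $k/2$ indices with $r_l\le t$, we have
\[
\hat\theta(x_0)-t\le\hat\theta(x_l)\le\hat\theta(x_k)+t,
\]
because $x_0$ is offered at $s_l$ and $x_l$ is offered at $s_k$.
These values lie in an interval of length at most $w+2t$, which can be covered by at most $2w$ unit intervals.
One of the unit intervals contains at least $k/(4w)$ of the values.
If $l$ is the largest index among those, then all the corresponding items are offered at $s_l$.
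Hence
\[
r_l\ge\log\frac k{4w}-1\ge\Lambda-\log(24\Lambda)-1>t,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:spread}]
Proposition~\ref{prop:pairs} is the lower bound of Theorem~\ref{thm:spread}.
With $B=\infty$, it gives $D\gtrsim\log(1+\tau)/\tau$, which is $\gtrsim\Psi(\tau)$ for $\tau\ge e^{-\Lambda_0}$.
For smaller $\tau$, we have $\Psi(\tau)\le\Lambda+2$, and Proposition~\ref{prop:nested} applies.
\end{proof}

\section{Upper Bounds}
\label{app:upper}

We first approximate any strength vector by one of small spread.
We then bound the error of any estimator of small spread in terms of its likelihood.

\subsection{Reducing the Spread}

\begin{lemma}
\label{lem:compress}
For every $\bl$ and $b>0$, there is a vector $\tilde{\bl}$ of spread at most $n\log(1+1/b)$ such that $p_{ij}(\tilde{\bl})\ge p_{ij}(\bl)/(1+b)$ on every edge.
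Consequently, on every trajectory,
\[
\ell(\bl)-\ell(\tilde{\bl})\le T\log(1+b),\qquad D\big(p(\tilde{\bl})\big)\le\log(1+b).
\]
\end{lemma}

\begin{proof}
Order the nodes so that $\lambda_1\le\dots\le\lambda_n$.
Define $\tilde\lambda_1=1$ and, recursively,
\[
S_j=b+\sum_{l\le j}\tilde\lambda_l,\qquad
\tilde\lambda_j=\min\Big\{\tilde\lambda_{j-1}\frac{\lambda_j}{\lambda_{j-1}},\ \frac{S_{j-1}}b\Big\},
\]
with $S_0=b$.
Then $S_j\le(1+1/b)S_{j-1}$, so $1\le\tilde\lambda_j\le(1+1/b)^{j-1}$.
The ratios $w_j=\tilde\lambda_j/\lambda_j$ are nonincreasing.

Let $r$ be the largest element of $N_i^+$.
Let $s\le r$ be the largest index with $\tilde\lambda_s=S_{s-1}/b$; the index $1$ has this property.
Then $w_s=\dots=w_r$, and $\sum_{l<s}\tilde\lambda_l\le b\tilde\lambda_s\le b\,w_r\lambda_r$.
It follows that
\[
\sum_{l\in N_i^+}\tilde\lambda_l\le(1+b)\,w_r\sum_{l\in N_i^+}\lambda_l.
\]
Since $\tilde\lambda_j\ge w_r\lambda_j$ for every $j\in N_i^+$, the claim follows.
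\end{proof}

\subsection{From Likelihood to KL Error}

For a function $f$ on the edges, write $c(f)=\sum c_{ij}f_{ij}$ and $\mu(f)=\sum c_i^+p_{ij}f_{ij}$.
If $f$ is deterministic, then $\E\,c(f)=\E\,\mu(f)$.
If in addition $\sum_jp_{ij}e^{f_{ij}}\le1$ for all $i$, then conditioning step by step gives $\E\,e^{c(f)}\le1$.
By Jensen's inequality, any finite family $\mathcal F$ of such functions satisfies
\begin{equation}
\label{eq:maximal}
\E\max_{f\in\mathcal F}c(f)\le\log|\mathcal F|.
\end{equation}
For a transition matrix $q$ that is positive on $E$, define
\[
\xi^q_{ij}=\log\frac{p_{ij}}{q_{ij}},\qquad
d_i(q)=\sum_j\big(\sqrt{p_{ij}}-\sqrt{q_{ij}}\big)^2,\qquad
H(q)=\sum_ic_i^+d_i(q).
\]
Note that $TD(q)=\mu(\xi^q)$.

\begin{lemma}
\label{lem:hellinger}
For every $s\ge0$, we have $TD(q)\le(2+s)H(q)+\mu\big((\xi^q-s)_+\big)$.
\end{lemma}

\begin{proof}
For real $\xi$, let $w=1-e^{-\xi/2}$, so that $\xi=-2\log(1-w)$.
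If $\xi\le0$, then $\xi\le2w+w^2$.
If $\xi>0$, then $0<w<1$ and
\[
\xi-2w=2\sum_{r\ge2}\frac{w^r}r\le w^2(1+\xi).
\]
In both cases, $\xi\le2w+(1+s)w^2+(\xi-s)_+$.
For $\xi=\xi^q_{ij}$, both $2w$ and $w^2$ have mean $d_i(q)$ under $p_i$.
\end{proof}

\begin{proposition}
\label{prop:oracle}
Let $\hat{\bl}$ be a strength estimator whose output always has spread at most $W$, and let $\tilde{\bl}$ be a deterministic vector of spread at most $W$.
The true vector $\bl$ is arbitrary.
Put $\Gamma=\E[\ell(\bl)-\ell(\hat{\bl})]$ and $K=n\log(TW+1)$.
Then
\begin{align}
\E\,H\big(p(\hat{\bl})\big)&\le\Gamma+4K+2,\label{eq:hel}\\
T\,\E\,D\big(p(\hat{\bl})\big)&\le9\Gamma+2T\,\E\,D\big(p(\tilde{\bl})\big)+6nW+36K+10.\label{eq:oracle}
\end{align}
\end{proposition}

\begin{proof}
Rescale both vectors so that their log-strengths lie in $[0,W]$.
Let $\mathcal Q$ be the set of transition matrices whose log-strengths are multiples of $1/T$ in $[0,W]$.
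Then $\log|\mathcal Q|\le K$.

\emph{Step 1: truncated likelihood ratios.}
Since $e^{-3/4}<1/2$, every real $\xi$ satisfies $e^{-\min\{\xi,3\}/4}\le(1+e^{-\xi/2})/2$.
Hence
\[
\sum_jp_{ij}e^{-\min\{\xi^q_{ij},3\}/4}\le1-d_i(q)/4\le e^{-d_i(q)/4}.
\]
We apply~\eqref{eq:maximal} to the functions $f_{ij}=(d_i(q)-\min\{\xi^q_{ij},3\})/4$.
This gives a random variable $Z_1$ with $\E Z_1\le4K$ such that
\begin{equation}
\label{eq:step1}
H(q)+c\big((\xi^q-3)_+\big)\le c(\xi^q)+Z_1\qquad\text{for all }q\in\mathcal Q.
\end{equation}

\emph{Step 2: rectangles.}
For $A,S\subseteq V$, let $\chi$ be the indicator of $(A\times S)\cap E$, and let $\bar\chi_i=\sum_jp_{ij}\chi_{ij}$.
Then $\sum_jp_{ij}e^{-\chi_{ij}}=1-(1-e^{-1})\bar\chi_i\le e^{-\bar\chi_i/2}$.
We apply~\eqref{eq:maximal} to the at most $4^n$ functions $\bar\chi_i/2-\chi_{ij}$.
This gives a random variable $Z_2\ge0$ with $\E Z_2\le2n\log4\le3n$ such that
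\begin{equation}
\label{eq:rect}
\mu(\chi)\le2c(\chi)+Z_2\qquad\text{for all }A,S.
\end{equation}

\emph{Step 3: large log-ratios.}
Let $\tilde p=p(\tilde{\bl})$, fix $q\in\mathcal Q$, and put $y_{ij}=\log(\tilde p_{ij}/q_{ij})$.
Let $\delta_j\in[-W,W]$ be the log-strength of $j$ in $q$ minus $\log\tilde\lambda_j$.
Then
\[
y_{ij}=\psi_i-\delta_j,\qquad\text{where}\quad\psi_i=\log\sum_l\tilde p_{il}e^{\delta_l}\in[-W,W].
\]
Consequently,
\[
(y_{ij}-5)_+=\int_{-W}^W\mathbf 1\{\psi_i-5>t\}\,\mathbf 1\{\delta_j\le t\}\,dt.
\]
For each $t$, the integrand is the indicator of a rectangle.
Integrating~\eqref{eq:rect} gives
\begin{equation}
\label{eq:step3}
\mu\big((y-5)_+\big)\le2c\big((y-5)_+\big)+2WZ_2.
\end{equation}

\emph{Step 4: combining the bounds.}
Let $\tilde\xi=\xi^{\tilde p}$, so that $\xi^q=\tilde\xi+y$.
Then
\[
(\xi^q-7)_+\le(\tilde\xi-2)_++(y-5)_+,\qquad
(y-5)_+\le(\xi^q-3)_++(-\tilde\xi-2)_+.
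\]
Put $Z_3=\mu((\tilde\xi-2)_+)+2c((-\tilde\xi-2)_+)$.
The function $\tilde\xi$ is deterministic, $\mu(e^{-\tilde\xi}-1)=0$, and $(|\xi|-2)_+\le\xi+e^{-\xi}-1$ for every real $\xi$.
Therefore $\E Z_3\le2\,\E\,\mu(\tilde\xi)=2T\,\E\,D(\tilde p)$.
Lemma~\ref{lem:hellinger} with $s=7$, followed by~\eqref{eq:step3} and~\eqref{eq:step1}, shows that for all $q\in\mathcal Q$ simultaneously,
\begin{align}
TD(q)&\le9H(q)+2c\big((\xi^q-3)_+\big)+2WZ_2+Z_3\nonumber\\
&\le9c(\xi^q)+9Z_1+2WZ_2+Z_3.\label{eq:step4}
\end{align}

\emph{Step 5: rounding.}
Obtain $q\in\mathcal Q$ by rounding the entries of $\log\hat{\bl}$ down.
Every log-probability changes by at most $1/T$.
Thus $c(\xi^q)\le\ell(\bl)-\ell(\hat{\bl})+1$ and $TD(p(\hat{\bl}))\le TD(q)+1$.
From $d_i(q)=2-2\sum_j\sqrt{p_{ij}q_{ij}}$, we also get $H(p(\hat{\bl}))\le H(q)+1$.
Taking expectations in~\eqref{eq:step1} and~\eqref{eq:step4} proves~\eqref{eq:hel} and~\eqref{eq:oracle}.
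\end{proof}

\subsection{Constrained Maximum Likelihood}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:spread}]
Let $\tau=T/n^2$.
The function $s\mapsto s\log(1+u/s)$ is increasing for every $u>0$.
For $T\ge n$, this gives
\begin{equation}
\label{eq:absorb}
T\Psi(\tau)=T\log\Big(1+\frac{n^2}T\Big)+n^2\log\Big(1+\frac T{n^2}\Big)
\ge n\log(1+n)+n\log\Big(1+\frac Tn\Big)\ge n\log T.
\end{equation}

Let $W=n\log(1+\tau)\le T$, and let $\hat{\bl}$ maximize $\ell$ over $[1,e^W]^n$.
Take $\tilde{\bl}$ from Lemma~\ref{lem:compress} with $b=1/\tau$.
Since $\ell(\hat{\bl})\ge\ell(\tilde{\bl})$, inequality~\eqref{eq:oracle} gives
\[
T\,\E\,D\big(p(\hat{\bl})\big)\le11\,T\log(1+1/\tau)+6n^2\log(1+\tau)+O(n\log T).
\]
By~\eqref{eq:absorb}, this is $\lesssim T\Psi(\tau)$, which proves Theorem~\ref{thm:main}.

Now suppose that $\bl$ has spread at most $B$, where $\log T\le B<\infty$.
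Maximize $\ell$ over $[1,e^B]^n$, and apply~\eqref{eq:oracle} with $W=B$ and $\tilde{\bl}=\bl$.
As $\Gamma\le0$ and $K\lesssim nB$, we obtain $R_B\lesssim nB/T$.
If $T\ge n^2$, then for every $B\le\infty$ we also have $R_B\le R_\infty\lesssim\Psi(\tau)\lesssim\log(1+\tau)/\tau$.
If $nB\le T<n^2$, then $n\log(1+\tau)\ge B\log2$, so the first bound suffices.
This proves Theorem~\ref{thm:spread}.
\end{proof}

\section{Analysis of ChoiceRank}
\label{app:choicerank}

\begin{lemma}
\label{lem:map}
Let $a=\alpha-1>0$ and $W=n\big(7+\log(1+T/(an^2))\big)$.
On every trajectory, the ChoiceRank estimate has spread at most $W$ and satisfies $\ell(\bl)-\ell(\hat{\bl})\le anW$.
\end{lemma}

\begin{proof}
We may take $\beta=a$.
Write $\hat p=p(\hat{\bl})$.
The first-order conditions of~\eqref{eq:map} are
\begin{equation}
\label{eq:foc}
\sum_ic_i^+\hat p_{ij}=c_j^-+a(1-\hat\lambda_j)\qquad\text{for all }j.
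\end{equation}
Summing over $j$ gives $\sum_j\hat\lambda_j=n$.

\emph{Spread.}
Order the nodes so that $\hat\lambda_1\le\dots\le\hat\lambda_n$.
The spread is the sum of the gaps $g_j=\log(\hat\lambda_{j+1}/\hat\lambda_j)$.
The gaps smaller than $1$ sum to at most $n$, and those with $\hat\lambda_j>1/2$ sum to at most $\log(2n)\le n$.
It remains to bound the sum over
\[
J=\{j<n: g_j\ge1,\ \hat\lambda_j\le1/2\},
\]
which we may assume to be nonempty.

Let $T_r$ be the total number of departures from nodes whose largest out-neighbor is $r$, so that $\sum_rT_r=T$.
Fix $j\in J$ and sum~\eqref{eq:foc} over the nodes $1,\dots,j$.
The right-hand side is at least $\sum_{r\le j}T_r+aj/2$, because all the departures counted by $T_1,\dots,T_j$ arrive in $\{1,\dots,j\}$.
The left-hand side is at most
\[
\sum_{r\le j}T_r+\sum_{r>j}T_r\,\frac{\hat\lambda_1+\dots+\hat\lambda_j}{\hat\lambda_r}.
\]
Comparing the two gives
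\[
e^{g_j}\le\frac{2M_jU_j}{aj},\qquad\text{where}\quad
M_j=\sum_{l\le j}\frac{\hat\lambda_l}{\hat\lambda_j},\quad
U_j=\sum_{r>j}T_r\frac{\hat\lambda_{j+1}}{\hat\lambda_r}.
\]
From one element of $J$ to the next, both $\hat\lambda_j$ and $\hat\lambda_{j+1}$ grow by a factor of at least $e$.
Summing geometric series for each fixed $l$ and each fixed $r$, we find $\sum_{j\in J}M_j\le2n$ and $\sum_{j\in J}U_j\le2T$.
Let $m=|J|$.
By the AM--GM inequality and $\prod_{j\in J}j\ge m!\ge(m/e)^m$,
\[
\sum_{j\in J}g_j\le m\log\frac{8e\,nT}{am^3}
=m\log\frac{8eT}{an^2}+3m\log\frac nm
\le n\log\Big(1+\frac T{an^2}\Big)+5n.
\]
The last step uses $m\log(n/m)\le n/e$ and $\log(8e)+3/e<5$.
The spread is therefore at most $W$.

\emph{Likelihood.}
Take $\tilde{\bl}$ from Lemma~\ref{lem:compress} with $b=an^2/T$, rescaled to have sum $n$.
Its largest entry is at least $1$, so $\sum_j\log\tilde\lambda_j\ge-n^2\log(1+1/b)$.
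By AM--GM, $\sum_j\log\hat\lambda_j\le0$.
Comparing the values of~\eqref{eq:map} at the two vectors gives $\ell(\tilde{\bl})-\ell(\hat{\bl})\le an^2\log(1+1/b)$.
Adding $\ell(\bl)-\ell(\tilde{\bl})\le Tb=an^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choicerank}]
Let $W$ be as in Lemma~\ref{lem:map}, and take $\tilde{\bl}$ from Lemma~\ref{lem:compress} with $b=an^2/T$.
This vector has spread at most $W$, and $TD(p(\tilde{\bl}))\le an^2\le anW$.
By~\eqref{eq:oracle},
\[
T\,\E\,D\big(p(\hat{\bl})\big)\le(11a+6)\,nW+36n\log(TW+1)+10.
\]
For fixed $a$ and $T\ge n^2$, we have $W=O(n\log(1+T/n^2))=O(T)$.
In this range, \eqref{eq:absorb} also gives $n\log T\lesssim n^2\log(1+T/n^2)$.
The theorem follows.
\end{proof}

\section{Estimators Outside the Model}
\label{app:beyond}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}(a)]
Given $X_0$, the traffic is determined by the departures and by $X_T$.
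The number $M$ of its possible values thus satisfies
\[
\log M\le\log\Big[n\binom{T+n}n\Big]\le n\big(2+\log(1+T/n)\big).
\]
Let $Q$ be the distribution that picks one of these values uniformly, and then picks uniformly a walk from $X_0$ with that traffic.
By~\eqref{eq:loglik}, the true law $P$ of the walk is also uniform given the traffic.
Hence $P\le MQ$ pointwise, and $\KL(P\|Q)\le\log M$.

Let $Q_t$ be the conditional law of $X_{t+1}$ given $X_0,\dots,X_t$ under $Q$.
Let $q_i$ be the average of $Q_t$ over the times $t<T$ with $X_t=i$, or the uniform distribution on $N_i^+$ if there are none.
By convexity and the chain rule,
\[
T\,\E\,D(q)\le\E\sum_{t<T}\KL(p_{X_t}\|Q_t)=\KL(P\|Q)\le\log M.
\]
Finally, let $\hat q$ be the average of $q$ over all walks from $X_0$ with the observed traffic.
For every $\bl$, this is the conditional expectation of $q$ given the traffic.
The weights $c_i^+$ are functions of the traffic, so Jensen's inequality gives $\E\,D(\hat q)\le\E\,D(q)$.
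\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}(b)]
Lemma~\ref{lem:map} with $a=1/n$ gives $W=n(7+\log(1+T/n))$ and $\Gamma\le W$.
By~\eqref{eq:hel}, $\E\,H(p(\hat{\bl}))\lesssim n\log T$.
Each $d_i$ is convex and at most $2$, so $H(\bar q)\le H(p(\hat{\bl}))+2$.
Moreover, $\bar q_{ij}\ge1/(nT)$, so $\xi^{\bar q}\le\log(nT)$ on every edge.
Lemma~\ref{lem:hellinger} with $s=\log(nT)$ now gives
\[
T\,\E\,D(\bar q)\le\big(2+\log(nT)\big)\,\E\,H(\bar q)\lesssim n\log^2T.\qedhere
\]
\end{proof}

\end{document}
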